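Claude

*Autonomous unpublished manuscript*

METHODOLOGY ARTICLE

# Optimal observation of nonlinear, cyclic and dynamic biological networks under log-normal variability

## Abstract

**Background:** Which nodes of a biological network must be measured to make its parameters identifiable? The question was posed for acyclic linear structural equation models, where the answer can be nearly every node. Nonlinear kinetics, feedback and dynamics were left open.

**Results:** We study populations in which some or all kinetic parameters vary log-normally between individuals, and only the distribution of the measurements is known. Three theorems are proved, each for almost every parameter value. First, for analytic readouts satisfying a periodicity condition and a growth condition, this distribution is locally as informative as the whole map from parameters to readout, even if it is one-dimensional. Second, for algebraic readouts with all parameters random, a global version holds: a given competing algebraic model with no more identifiable parameters can reproduce the distribution only through a monomial change of parameters. Third, we consider networks without isolated nodes, with analytic kinetics and arbitrary feedback, in which each node has its own random production and degradation rate. They are measured at a unique nondegenerate steady state, or at a single time after a random start. Under the growth condition, a set of nodes identifies such a network locally, up to units, if and only if it meets every terminal strongly connected component.

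**Conclusions:** For these networks an optimal observation remedy is found in linear time and depends only on the graph. One histogram of one node suffices for a strongly connected network of any size. The results are structural and give no bound on sample size.

**Keywords:** Biological network, Structural identifiability analysis, Observation strategy, Mixed-effects model, Feedback loop

## Background

Experiments usually reach only a few components of a biological network, so the choice of components matters. Wang and Miao [1] formulated the structural identifiability-based optimal observation remedy (SIOOR) problem: add as few measured nodes as possible so that all parameters become at least locally identifiable. They treated acyclic linear structural equation models (SEMs) through their covariances, and named nonlinear, cyclic and dynamic networks as the next challenge. They also reported a large gap. In an influenza A module with 22 nodes, their method selected 20 nodes, while the observability analysis of Liu et al. [2] selected 3. They attributed the gap partly to the different goals and partly to the different models.

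Later work approaches the problem from three sides. For linear SEMs with latent variables there are now sufficient graphical criteria [3, 4], but the number of observed covariances still limits the number of identifiable parameters. In control theory, Hendrickx et al. [5] characterized identifiability of linear networks by disjoint paths. Vizuete and Hendrickx [6] showed that one measured node per terminal component suffices for a class of additive nonlinear networks, and Vanelli and Hendrickx [7] obtained a related local result. These are the closest precedents for our sensor condition, but they assume that the response to known excitations is available. In machine learning, piecewise affine maps have been identified from their output distribution [8, 9]. The results of [8] require at least as many observed as latent dimensions.

Many biological data sets contain no known excitations. They are snapshots of a population whose members have different rate constants, commonly modelled as log-normal [10]. Examples show that such a mixed-effects model can be identifiable when the individual model is not [11], and there are procedures for analysing particular models [12, 13]. To our knowledge, no general characterization has been given.

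This study gives one and uses it to solve the SIOOR problem for a broad class of nonlinear, cyclic and dynamic networks. The main finding is that unobserved log-normal variability can replace controlled perturbation of the parameters that vary. The Methods Section states the definitions, lemmas and theorems. The Results and Discussion Section gives the resulting procedures and examples. All proofs are in Additional file 1, included below.

## Methods

We first treat a general readout, locally and then globally, and afterwards specialize to networks. We write ∇ for the gradient in ξ and ∘ for the entrywise product of vectors.

### Problem formulation

Each individual has positive *random parameters* $e^{\xi_1},\dots,e^{\xi_n}$. All individuals share *fixed parameters* θ, which range over a connected open set $\Theta\subseteq\mathbb R^m$. The case $m=0$ is allowed.

**Definition 1** (*population model*). A population model consists of a real analytic readout $F:\mathbb R^n\times\Theta\to\mathbb R^d$ and a linear space $\mathcal S$ of symmetric matrices containing all diagonal matrices. Its parameter is $p=(\mu,\Sigma,\theta)$, with $\Sigma\in\mathcal S$ positive definite. The data are the law of $F(\xi,\theta)$ for $\xi\sim N(\mu,\Sigma)$.

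Independent and arbitrarily correlated random effects are both covered. "Almost every" refers to Lebesgue measure. A *test function* is a bounded smooth function $g$ with bounded gradient, and we put $u_g(p)=\mathbb E\,g(F(\xi,\theta))$. Let $\partial_B$ denote differentiation with respect to Σ in the direction $B\in\mathcal S$. The Gaussian density gives the heat equations

$$\partial_Bu_g=\tfrac12\,\partial_\mu^{T}B\,\partial_\mu u_g. \tag{1}$$

**Definition 2** (*invisible direction*). A tangent vector $(a,B,c)\in\mathbb R^n\times\mathcal S\times\mathbb R^m$ is invisible at $p$ if every $u_g$ has derivative zero along it.

**Definition 3** (*admissible readout*). A readout is admissible if it satisfies two conditions.

- **(A1)** For each θ there are an open ball $U\subset\mathbb R^n$ and an integer $N\ge1$ such that $F(\cdot,\theta)$ and $\partial_\theta F(\cdot,\theta)$ extend holomorphically to $U+i\mathbb R^n$, with periods $2\pi iN\mathbb Z^n$.
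- **(A2)** $|\partial_\theta F|\le Ce^{C|\xi|}$, locally uniformly in θ.

Condition (A1) holds whenever the readout, as a function of θ and the random parameters themselves, is analytic where all random parameters are zero. Any random parameter may first be replaced by its reciprocal. Condition (A2) is empty when $m=0$.

### Local identifiability from one distribution

Define the *scaling space*

$$L=\{a\in\mathbb R^n: a\cdot\nabla F=0\text{ for all }\xi,\theta\}.$$

It describes the rescalings of the random parameters that never change the readout. Let $L(\theta)$ be the corresponding space at a single θ.

By (A1), $F(\cdot,\theta)$ has a Laurent expansion $\sum_\alpha F_\alpha e^{\alpha\cdot\xi}$ on $U$, with $\alpha\in N^{-1}\mathbb Z^n$. The space $L(\theta)$ is the orthogonal complement of its support, so it is spanned by rational vectors. A rational vector outside $L$ belongs to $L(\theta)$ only for a null set of θ. Hence $L(\theta)=L$ for almost every θ.

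Fix such a θ. Call $\ell\in\mathbb R^d$ *full* if the scalar function $\ell\cdot F(\cdot,\theta)$ also has scaling space $L$. Almost every ℓ is full, since it annihilates none of the countably many nonzero $F_\alpha$. In Lemmas 1–3, $F$ is admissible and $f=\ell\cdot F$ with ℓ full.

For a polynomial $P$ of degree at most four and $c\in\mathbb R^m$, put

$$W_{P,c}(t,\xi)=P(t\nabla f(\xi))+t\,c\cdot\partial_\theta f(\xi),\qquad \mathcal N=\{(P,c):W_{P,c}\equiv0\}.$$

When the variability is small, each value of $f$ near $f(\mu)$ has a most likely cause ξ, and these causes form a curve. Lemma 2 shows that this one curve detects every nonzero $W_{P,c}$. Lemma 3 transfers that fact to variability of any size. Degree two would suffice for Theorem 1, but Theorem 2 needs degree four.

**Lemma 1** *A homogeneous polynomial $P$ with $P(\nabla f)\equiv0$ vanishes on $L^\perp$.*

**Lemma 2** *For small $z\in\mathbb R^n$, let $\xi(z)$ be the solution near μ of $\xi=\mu+z\circ\nabla f(\xi)$. There exist μ and $s\in\mathbb R^n_{>0}$ such that, if $W_{P,c}(t,\xi(ts))=0$ for all small $t$, then $(P,c)\in\mathcal N$.*

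**Lemma 3** *For almost every $(\mu,\Sigma)$, the pairs $(P,c)$ satisfying $[P(\partial_\mu)+c\cdot\partial_\theta]\,\mathbb E\,g(f)=0$ for all test functions $g$ are exactly those in $\mathcal N$.*

**Theorem 1** *Let $F$ be admissible. At almost every $p$, a direction $(a,B,c)$ is invisible if and only if*

1. *$a\cdot\nabla F(\xi,\theta)+c\cdot\partial_\theta F(\xi,\theta)=0$ for all ξ, and*
2. *$\lambda^TB\lambda=0$ for all $\lambda\in L^\perp$.*

*Any smooth function of $p$ whose derivative vanishes along these directions is locally determined by the data near almost every $p$.*

The directions in condition 1 would remain invisible to an experimenter who could multiply each random parameter by a chosen factor and read $F$ without noise. Condition 2 says that the covariances of all scale-invariant combinations $\lambda\cdot\xi$ are unchanged.

### Global identifiability from one distribution

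Now let $m=0$. Call $F$ *algebraic* if each component is an algebraic function of $e^{\xi_1},\dots,e^{\xi_n}$. Call a model *reduced* if $L=0$, and define its *dimension* to be $n+\dim\mathcal S$.

Every algebraic model can be reduced without changing the data, by projecting ξ along $L$ onto a complementary coordinate subspace. The projected covariance space still contains the diagonal matrices.

A parameter is *regular* if no nonzero polynomial $P$ of degree at most four satisfies $P(\partial_\mu)u_g=0$ there for all $g$. Near a regular parameter, the family of laws determines its own heat equations (1). This forces any correspondence between two models to be affine. Primes refer to the second model.

**Lemma 4** *Let $F$ be algebraic, and let $\omega\in\mathbb R^n$ have rationally independent coordinates. There is a basis $\eta_1,\dots,\eta_n$ of $\mathbb Q^n$ with $\eta_j\cdot\omega<0$ and the following property. When all $w_j=e^{\eta_j\cdot\xi}$ are small, $F$ is a Laurent monomial in $w$ times a convergent power series in $w$. In particular, $F$ is admissible.*

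**Lemma 5** *Let φ be an analytic diffeomorphism from a neighbourhood of a regular $p'$ onto a neighbourhood of a regular $p=\varphi(p')$. Suppose that $u'_g(q)=u_g(\varphi(q))$ for all $q$ and $g$. Then $n=n'$, and near $p'$*

$$\varphi(\mu',\Sigma')=(J\mu'+\nu,\;J\Sigma'J^T+S)$$

*for constant $J,\nu,S$, with $J$ invertible.*

**Lemma 6** *Let $F,F'$ be algebraic, with $F$ reduced, and let $J$ be invertible. Suppose that, for some fixed $\nu,\Sigma,\Sigma'$, the parameters $(J\mu'+\nu,\Sigma)$ and $(\mu',\Sigma')$ give the same law for every $\mu'$. Then $\Sigma=J\Sigma'J^T$, $F(J\xi+\nu)\equiv F'(\xi)$, and $J$ is rational.*

**Theorem 2** *Consider two reduced algebraic models without fixed parameters, the second of dimension at most that of the first. For almost every $(\mu,\Sigma)$, the following holds for every $(\mu',\Sigma')$. The two laws agree if and only if there are an invertible rational matrix $J$ and a vector ν with*

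$$F(J\xi+\nu)\equiv F'(\xi),\qquad \mu=J\mu'+\nu,\qquad \Sigma=J\Sigma'J^T.$$

Taking the two models equal gives global identifiability up to the monomial symmetries of the readout. The theorem also applies to every pair in a countable library of models. After a null set is removed from each, the data determine the readout itself up to a monomial change of parameters.

### Optimal observation strategy

Consider the network

$$\frac{dx_v}{dt}=\beta_v+h_v(x,k,\theta)-\delta_vx_v,\qquad v\in V. \tag{2}$$

The production rates $\beta_v$, degradation rates $\delta_v$ and constants $k_j$ are random parameters. Each $h_v$ is real analytic on a neighbourhood of $\{x\ge0,\ k\ge0\}\times\Theta$, and is nonnegative on that set when $x_v=0$. This covers mass action, Michaelis–Menten terms $k_1x_u/(1+k_2x_u)$, and Hill terms with known integer exponents. The constants $k$ and θ may be shared between equations.

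The graph $G$ has an edge $u\to v$, for $u\neq v$, when $\partial h_v/\partial x_u\not\equiv0$. A *terminal component* is a strongly connected component with no outgoing edge. For $O\subseteq V$, let $\mathrm{An}(O)$ consist of $O$ and all nodes with a directed path to $O$. The readout is $(x_o)_{o\in O}$ in one of two designs.

- **Steady-state design.** For all parameter values, (2) has exactly one positive equilibrium, and its Jacobian there is nonsingular. That equilibrium is measured.
- **Snapshot design.** The initial values $x^0_v$ are further random parameters. Solutions exist on $[0,T]$ for all nonnegative $\beta,\delta,k,x^0$, and are measured at one time $T>0$. Multistability and oscillation are allowed.

We index the entries of $a$ by the random parameters. Put $b_v=a_{\beta_v}-a_{\delta_v}$ and $Z=a\cdot\nabla+c\cdot\partial_\theta$. In $Zh_v$, the state $x$ is held fixed.

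**Definition 4** (*rescaling*). The pair $(a,c)$ is a rescaling at $v$ if

$$R_v:=Zh_v+\sum_ub_ux_u\frac{\partial h_v}{\partial x_u}-a_{\beta_v}h_v \tag{3}$$

vanishes for all $x,k$. In the snapshot design we also require $a_{\delta_v}=0$ and $a_{x_v^0}=b_v$.

To first order, a rescaling changes the unit of each $x_u$ at rate $b_u$ and multiplies equation $v$ by a constant. In the snapshot design it leaves the time scale unchanged.

**Definition 5** (*identifying strategy*). Let $L_0$ consist of those $a$ for which $(a,0)$ is a rescaling at every node. A direction $(a,B,c)$ is a *change of units* if $(a,c)$ is a rescaling at every node and $\lambda^TB\lambda=0$ on $L_0^\perp$. The set $O$ is identifying if, at almost every $p$, every invisible direction is a change of units.

**Lemma 7** *In both designs the readout is analytic and satisfies (A1). In the steady-state design with rational $h$, it also satisfies (A2).*

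**Lemma 8** *In both designs, for almost every θ and each node $o$, we have $Zx_o\equiv0$ if and only if $b_o=0$ and $(a,c)$ is a rescaling at every node of $\mathrm{An}(\{o\})$.*

**Theorem 3** *Consider either design. Assume (A2) and that $G$ has no isolated node. Then $O$ is identifying if and only if it meets every terminal component of $G$. The optimal remedies of a given strategy are therefore obtained by adding one arbitrary node from each terminal component that it misses.*

## Results and Discussion

### Overview of the framework

Theorem 1 turns a question about a distribution, which rarely has a closed form, into linear algebra on sensitivities. For individual-level models, a test based only on scaling symmetries has been proposed [14] and shown to be incomplete [15]. When all parameters of an admissible readout are log-normal, its scaling symmetries are the only generic local obstruction.

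The sets in Theorem 3 are exactly those selected by the graphical approach of Liu et al. [2], whose inference diagram reverses our edges. For the networks (2), parameter identification thus needs no more nodes than that approach prescribes for observing the state.

### Implementation and verification

The terminal components can be listed in time linear in the size of $G$ [16], which gives an optimal remedy. For a general admissible readout, one stacks the matrices $(\nabla F,\partial_\theta F)$ at $n+m$ independent Gaussian points ξ. With probability one, each new point lowers the dimension of the kernel until it equals the space in condition 1. We illustrate the theorems with three examples that can be checked by hand.

First, let $F=k_1+\dots+k_n$. No summand is identifiable in an individual. However, $L=0$, and the only affine maps of ξ preserving $F$ are permutations. By Theorem 2, the law of the sum generically determines μ and Σ up to relabelling.

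Second, take a ring of three repressors with $h_v=k_v/(1+(\kappa_vx_{v-1})^2)$ in the snapshot design. Let all 15 parameters be random, with unrestricted covariance. Equation (3) gives $a_{k_v}=b_v$ and $a_{\kappa_v}=-b_{v-1}$. If one node is measured, $L$ has dimension two, corresponding to the units of the hidden nodes. One histogram at one time therefore generically determines 13 means and 91 variances and covariances, locally.

Third, (A1) cannot simply be dropped. For $F=e^{\theta\xi}$ with $\theta>0$, only the zero direction satisfies conditions 1 and 2. Yet the law depends only on $\theta\mu$ and $\theta^2\Sigma$.

### Applications to real biological networks

The influenza A replication module analysed in [1] is acyclic, with 22 nodes and 26 edges. The three nodes selected there by observability analysis include every node of out-degree zero. They therefore form an identifying strategy for any kinetics on this graph satisfying the assumptions of Theorem 3.

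The version closest to the SEM of [1] has fixed positive edge coefficients:

$$\delta_vx_v=\beta_v+\sum_{u\to v}\theta_{vu}x_u.$$

Here (3) says that $Z\log\theta_{vu}=a_{\beta_v}-b_u$. Write $\bar\beta,\bar\delta$ for the population medians. The 26 normalized coefficients $\theta_{vu}\bar\beta_u/(\bar\delta_u\bar\beta_v)$ are unaffected by changes of units, so three nodes generically determine them locally. This is compatible with the 20 nodes reported in [1]. We use the whole distribution, and we assume log-normal production and degradation rates.

## Conclusions

Under log-normal variability, the distribution of an admissible readout generically carries all the local information in its response to perturbations. For algebraic readouts with all parameters random, a global version also holds. As a consequence, the SIOOR problem for the networks of Theorem 3 is solved by one node per terminal component.

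Several limits remain. The results rely on exact log-normality and do not settle the covariance-based problem for linear Gaussian SEMs. Unknown Hill exponents are not covered. Global identifiability is not proved for fixed parameters or for non-algebraic snapshots. Finally, the required samples may be very large, and a natural next question is how quickly additional sensors reduce them.

## Additional file 1: Theoretical justifications

We repeatedly use the fact that a real analytic function on a connected open set vanishes either identically or on a null set. Gaussian integrals of functions of at most exponential growth are analytic in $(\mu,\Sigma)$. By (A2), the functions $u_g$ are continuously differentiable in $p$, and may be differentiated in θ under the integral.

### Proof of Lemma 1

The statement is an analytic counterpart of the dominance of the logarithmic Gauss map (see [17] for this map).

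The gradient ∇f takes values in $L^\perp$. After composing $P$ with the orthogonal projection onto $L^\perp$, we may assume that $P$ is invariant under translation by $L$. We must show that $P=0$.

Otherwise, choose such a nonzero $P$ of least degree, and put $w(\xi)=(\operatorname{grad}P)(\nabla f(\xi))$. Then $w(\xi)\in L^\perp$, and $w\not\equiv0$ by minimality.

Differentiating $P(\nabla f)=0$ gives $(\nabla^2f)w=0$, and Euler's identity gives $w\cdot\nabla f=0$. Thus $f$, ∇f and hence $w$ are constant along the integral curves of $w$. It follows that $f(\xi+tw(\xi))=f(\xi)$ for small real $t$. For $\xi\in U$, analytic continuation extends this identity to all imaginary $t$.

By Kronecker's theorem, the closure of $\mathbb Rw(\xi)$ in $\mathbb R^n/2\pi N\mathbb Z^n$ is a subtorus. Its tangent space $M(\xi)$ is a rational subspace containing $w(\xi)$. By periodicity, $f$ is constant on $\xi+iM(\xi)$, so $\nabla f(\xi)\perp M(\xi)$.

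There are countably many rational subspaces. One of them, $M$, therefore occurs on a subset of $\{w\ne0\}$ of positive measure. Then $\nabla f\perp M$ everywhere, so $M\subseteq L$. But $M$ contains a nonzero vector of $L^\perp$, a contradiction. ∎

### Proof of Lemma 2

Let $I$ be the set of coordinates $j$ with $\partial_jf\not\equiv0$. The other coordinate vectors lie in $L$, so neither $f$ nor $\partial_\theta f$ depends on those coordinates. Choose $\mu\in U$ with $\partial_jf(\mu)\ne0$ for all $j\in I$. Then $z_I\mapsto\xi_I(z)$ is a local diffeomorphism, with inverse

$$z_j=\frac{\xi_j-\mu_j}{\partial_jf(\xi)}. \tag{4}$$

Each Taylor coefficient in $t$ of $W_{P,c}(t,\xi(ts))$ is linear in $(P,c)$ and polynomial in $s$. Equating these coefficients to zero gives a linear system over $\mathbb R[s]$ in finitely many unknowns. Choose a positive $s$ at which a largest nonzero minor does not vanish. By Cramer's rule, the solutions at this $s$ are spanned by values of polynomial solutions $\sum_\alpha s^\alpha(P_\alpha,c_\alpha)$. It suffices to show that each $(P_\alpha,c_\alpha)$ lies in $\mathcal N$.

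Write $W_\alpha=W_{P_\alpha,c_\alpha}$ and substitute $s=z/t$. This gives

$$\sum_\alpha z^\alpha t^{-|\alpha|}W_\alpha(t,\xi(z))=0,$$

first on an open set, and then by analyticity for all $t>0$ and small $z$.

Fix $t$. The variables $z_j$ with $j\notin I$ occur only in $z^\alpha$, so their monomials can be treated separately. Insert (4) for the other variables and clear denominators. We obtain an identity

$$\sum_{\alpha}(\xi_I-\mu_I)^{\alpha_I}\,\widetilde W_\alpha(\xi)=0,$$

where $\widetilde W_\alpha$ is $W_\alpha(t,\cdot)$ times a nonzero constant and powers of the $\partial_jf$, $j\in I$.

By (A1), this identity holds on $U+i\mathbb R^n$, and each $\widetilde W_\alpha$ is periodic. Replace ξ by $\xi+2\pi iNr$ with $r\in\mathbb Z^n$. The result is a polynomial in $r$ that vanishes on $\mathbb Z^n$, so every $\widetilde W_\alpha(\xi)$ is zero. Hence $W_\alpha\equiv0$. ∎

### Proof of Lemma 3

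Let $\mathcal K(\mu,\Sigma)$ be the space of pairs in the statement.

Take $(P,c)\in\mathcal N$ and separate the powers of $t$. The constant term of $P$ is zero. Its linear part $a\cdot\lambda$ satisfies $a\cdot\nabla f+c\cdot\partial_\theta f=0$, so $a\cdot\partial_\mu+c\cdot\partial_\theta$ annihilates $\mathbb E\,g(f)$. By Lemma 1, the higher homogeneous parts lie in the ideal generated by the linear forms from $L$. They too annihilate $\mathbb E\,g(f)$, which is invariant under translating μ by $L$. Thus $\mathcal N\subseteq\mathcal K(\mu,\Sigma)$ everywhere.

The equations defining $\mathcal K$ are analytic in $(\mu,\Sigma)$. By considering a nonzero minor, we see that it suffices to find one point where $\dim\mathcal K=\dim\mathcal N$.

Suppose there is none. Take $\mu,s$ from Lemma 2, and put $D=\operatorname{diag}(s)$ and $\Sigma=\varepsilon D$. The pairs satisfying

$$[P(\varepsilon\partial_\mu)+\varepsilon c\cdot\partial_\theta]\,\mathbb E\,g(f)=0\quad\text{for all }g \tag{5}$$

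form a space of dimension greater than $\dim\mathcal N$. It contains a unit vector $(P_\varepsilon,c_\varepsilon)$ orthogonal to $\mathcal N$. Along a sequence $\varepsilon\to0$, these converge to a unit vector $(P,c)\perp\mathcal N$.

Choose a compactly supported smooth ψ equal to the identity near $f(\mu)$, and use $g=e^{t\psi/\varepsilon}$ in (5). Differentiate the Gaussian density and divide by $\mathbb E\,g(f)$. We find that

$$P_\varepsilon\big(D^{-1}(\xi-\mu)\big)+t\psi'(f)\,c_\varepsilon\cdot\partial_\theta f+O\big(\varepsilon(1+|\xi|^2)\big)$$

has mean zero under the probability density proportional to $e^{\Psi/\varepsilon}$, where

$$\Psi(\xi)=t\psi(f(\xi))-\tfrac12(\xi-\mu)^TD^{-1}(\xi-\mu).$$

Since ψ is bounded, every maximizer of Ψ is within $O(|t|^{1/2})$ of μ. For small $t$ the maximizer is therefore unique and equals $\xi(ts)$, where $D^{-1}(\xi-\mu)=t\nabla f$.

The function Ψ decreases quadratically at infinity, and the integrand grows at most exponentially. Letting $\varepsilon\to0$, Laplace's method gives $W_{P,c}(t,\xi(ts))=0$ for all small $t$. Lemma 2 yields $(P,c)\in\mathcal N$, a contradiction. ∎

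### Proof of Theorem 1

By (1), differentiation along $(a,B,c)$ acts on $u_g$ as $P(\partial_\mu)+c\cdot\partial_\theta$, with $P(\lambda)=a\cdot\lambda+\frac12\lambda^TB\lambda$. Conditions 1 and 2 imply invisibility, as in the first step of the proof of Lemma 3.

Conversely, fix θ with $L(\theta)=L$, and a basis of $\mathbb R^d$ consisting of full vectors. Apply Lemma 3 to each corresponding $f$. For almost every $(\mu,\Sigma)$, an invisible direction satisfies

$$a\cdot\nabla f+c\cdot\partial_\theta f\equiv0,\qquad \nabla f^TB\nabla f\equiv0$$

for all these $f$. The first identity gives condition 1, and the second gives condition 2 by Lemma 1. Fubini's theorem completes the first assertion.

The space defined by conditions 1 and 2 has the same dimension for almost every θ, by analyticity. The rank of the family $(du_g)$ is lower semicontinuous, so it is maximal on an open set of full measure. Near a point of this set, choose finitely many $u_g$ whose differentials form a basis of that family. Their local level sets are connected manifolds whose tangent spaces are the invisible directions. A function as in the theorem is constant on each of them. ∎

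### Proof of Lemma 4

This is the standard construction of multivariate Puiseux expansions; compare [18].

Take a minimal polynomial for each component of $F$, with coefficients polynomial in $e^\xi$. Each leading coefficient and each discriminant has a unique monomial $e^{\alpha\cdot\xi}$ maximizing $\alpha\cdot\omega$. Choose linearly independent integer vectors $\omega_1,\dots,\omega_n$ whose cone contains ω in its interior. Take their directions so close to ω that they select the same monomials.

Substitute $\xi=-\sum_j(\log w_j)\omega_j$. The leading coefficients and discriminants become Laurent monomials times holomorphic functions that are nonzero at $w=0$. The roots thus form finite unramified coverings of a product of punctured discs. They become single-valued after each $w_j$ is replaced by a suitable power.

After multiplication by a monomial the roots are bounded, so they extend holomorphically to the polydisc. Each component of $F$ agrees with one root for small positive $w$. The resulting exponents $\eta_j$ are negative rational multiples of the basis dual to $(\omega_j)$, so $\eta_j\cdot\omega<0$. Condition (A1) follows. ∎

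### Proof of Lemma 5

The computation is of the kind used to classify maps that preserve solutions of the heat equation [19].

Regularity is an open condition, so we may assume that all points considered are regular. For $B\in\mathcal S'$, put $H_B=\partial_B-\frac12\partial_{\mu'}^TB\partial_{\mu'}$.

Fix $q$. Applying $H_B$ at $q$ to the pullback of a function $v$ defines a differential operator of order at most two on $v$ at $\varphi(q)$. For solutions $v$ of (1), each Σ-derivative can be replaced by two μ-derivatives. The operator then becomes $P(\partial_\mu)$, where $\deg P\le4$ and $P$ does not depend on $v$. It annihilates every $u_g$, so $P=0$ by regularity. Hence $H_B$ annihilates the pullback of *every* smooth solution of (1).

Apply this to $v=e^{\phi}$ with $\phi=\lambda\cdot\mu+\frac12\lambda^T\Sigma\lambda$, regarding μ and Σ as functions of $(\mu',\Sigma')$. For all λ,

$$H_B\phi=\tfrac12(\partial_{\mu'}\phi)^TB\,(\partial_{\mu'}\phi).$$

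We compare degrees in λ.

Degree four, with $B$ the identity, shows that Σ does not depend on $\mu'$. By symmetry, $\Sigma'$ does not depend on μ. Thus $n=n'$, and $J=\partial\mu/\partial\mu'$ is invertible.

Degree two gives $\partial_B\Sigma=JBJ^T$. In particular, $JJ^T$ does not depend on $\mu'$. For fixed $\Sigma'$, the map $\mu'\mapsto(JJ^T)^{-1/2}\mu$ therefore has an orthogonal Jacobian. It is a local Euclidean isometry, hence affine.

Degree one now gives $\partial_B\mu=0$ for every $B$. Thus $\mu=J\mu'+\nu$ with constant $J$ and ν. Integrating $\partial_B\Sigma=JBJ^T$ finishes the proof. ∎

### Proof of Lemma 6

Take ℓ full for $F$, and put

$$f_1(\xi)=\ell\cdot F(J\xi+\nu),\qquad f_2=\ell\cdot F',\qquad \Sigma_1=J^{-1}\Sigma J^{-T},\qquad \Sigma_2=\Sigma'.$$

With $X_i\sim N(0,\Sigma_i)$, the two variables $f_i(\mu'+X_i)$ have the same law for every $\mu'$.

Choose ω such that $\alpha\mapsto\alpha\cdot\omega$ is injective on $\mathbb Q^n+J^T\mathbb Q^n$. Lemma 4, applied to $F$ at $J\omega$ and to $F'$ at ω, expands both $f_i$ in exponentials $e^{\alpha\cdot\xi}$. In each expansion, only finitely many exponents have $\alpha\cdot\omega$ above any given bound. Write $[\,\cdot\,]_\alpha$ for coefficients.

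**Step 1: comparison of moments.** Put $\mu'=\rho\omega$ and let $\rho\to\infty$. For suitable constants $\varepsilon,C>0$, on the event $|X_i|\le\varepsilon\rho$ all the variables $w_j$ are exponentially small in ρ, and $|f_i|\le e^{C\rho}$. The complementary event has probability $O(e^{-\varepsilon'\rho^2})$ for some $\varepsilon'>0$.

Truncating the power series at arbitrarily high order gives, for each integer $r\ge1$, the asymptotic expansion

$$\mathbb E\big[f_i^r\,\mathbf 1\{|f_i|\le e^{C\rho}\}\big]\sim\sum_\alpha[f_i^r]_\alpha\,e^{\alpha^T\Sigma_i\alpha/2}\,e^{\rho\,\alpha\cdot\omega}.$$

The left sides agree for $i=1,2$, so the coefficients agree. Put $\Delta=\Sigma_1-\Sigma_2$, and let $Q$ multiply the coefficient at α by $e^{\alpha^T\Delta\alpha/2}$. As formal series,

$$Qf_1=f_2,\qquad Q(f_1^r)=(Qf_1)^r\quad(r\ge1). \tag{6}$$

**Step 2: the covariances agree.** List the support of $f_1$ as $\alpha_0,\alpha_1,\dots$, in decreasing order of $\alpha\cdot\omega$. The leading coefficient in (6) gives $r^2\alpha_0^T\Delta\alpha_0=r\,\alpha_0^T\Delta\alpha_0$, so $\alpha_0^T\Delta\alpha_0=0$. We can therefore write

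$$f_1=Ke^{\alpha_0\cdot\xi}(1+Y),\qquad Qf_1=Ke^{\alpha_0\cdot\xi}(1+\widetilde Y).$$

For γ in the support of $Y$, the coefficient at $r\alpha_0+\gamma$ in (6) gives

$$e^{r\alpha_0^T\Delta\gamma+\gamma^T\Delta\gamma/2}\,[(1+Y)^r]_\gamma=[(1+\widetilde Y)^r]_\gamma.$$

Both brackets are polynomials in $r$, since only finitely many powers of $Y$ and $\widetilde Y$ contribute. The left bracket is nonzero at $r=1$. Hence $\alpha_0^T\Delta\gamma=0$, and $\alpha_0$ is Δ-orthogonal to the whole support of $f_1$.

On the series involved, $Q$ thus commutes with multiplication by $e^{\alpha_0\cdot\xi}$. So (6) gives $Q((1+Y)^r)=(1+QY)^r$, and binomial inversion gives $Q(Y^r)=(QY)^r$.

The argument can now be repeated for $Y$, whose support is $\{\alpha_j-\alpha_0:j\ge1\}$. By induction, every $\alpha_j$ is Δ-orthogonal to the whole support. This support spans $\mathbb R^n$, because $F$ is reduced and ℓ is full. Therefore $\Delta=0$.

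Now (6) gives $f_1=f_2$ on an open set, and hence everywhere. Letting ℓ run through a basis of full vectors gives $F(J\xi+\nu)=F'(\xi)$. Finally, $J^T$ maps a spanning set of rational exponents to rational exponents, so $J$ is rational. ∎

### Proof of Theorem 2

The displayed conditions clearly give equal laws. For the converse, Lemmas 1, 3 and 4 show that almost every parameter of either model is regular.

Let $r$ be the dimension of the first model. Choose $r$ test functions such that $\Phi=(u_{g_1},\dots,u_{g_r})$ has a Jacobian determinant that is not identically zero. Preimages of null sets under Φ are then null. Define $\Phi'$ with the same test functions.

If the second model has dimension less than $r$, the image of $\Phi'$ is null. Almost every $p$ then has no competitor with the same law.

Otherwise, discard the nonregular and critical points of Φ. Also discard every $p$ for which $\Phi(p)$ is the image of a nonregular or critical point of $\Phi'$. By Sard's theorem, only a null set is removed.

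Cover the noncritical sets of Φ and $\Phi'$ by countably many balls on which these maps are injective. Composing $\Phi'$ with the local inverses of Φ gives countably many analytic diffeomorphisms φ between connected open sets. Every remaining pair $p,p'$ with equal laws satisfies $p=\varphi(p')$ for one of them.

For each φ, the laws at $q$ and $\varphi(q)$ agree either for all $q$ or only on a null set. Discard the images of these null sets as well. For every remaining $p$ and each competitor $p'$, Lemma 5 now applies.

Keeping $\Sigma'$ fixed, the parameters $(J\mu'+\nu,\Sigma)$ and $(\mu',\Sigma')$ give equal laws for $\mu'$ in an open set. By analyticity they do so for all $\mu'$. Lemma 6 concludes the proof. ∎

### Proof of Lemma 7

In the snapshot design, the sign condition on $h$ keeps solutions nonnegative. They depend analytically on all parameters, including at $(\beta,\delta,k,x^0)=0$. This gives analyticity and (A1).

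In the steady-state design, analyticity follows from uniqueness and the implicit function theorem. Put $\tau_v=1/\delta_v$. The equation $x=\tau\circ(\beta+h)$ has a unique small solution near $(\tau,\beta,k)=0$, and that solution is holomorphic.

To see that it is the positive equilibrium, write $h_v=h_v^0+x_vh_v^1$, where $h_v^0=h_v|_{x_v=0}\ge0$. For small positive $\tau,\beta,k$, the map

$$x\mapsto\big((\beta_v+h_v^0)/(\delta_v-h_v^1)\big)_v$$

sends a small cube $[0,\varepsilon]^V$ into $(0,\varepsilon]^V$. Brouwer's theorem gives a small positive solution, and (A1) follows.

If $h$ is rational, then for θ in a closed ball, $\partial_\theta x$ is a continuous semialgebraic function on the closed set of points $(e^\xi,e^{-\xi},\theta)$. A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial [20, Proposition 2.6.2]. This gives (A2). ∎

### Proof of Lemma 8

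Put $M=\partial h/\partial x$ and $A=M-\operatorname{diag}(\delta)$. For almost every θ, there is a dense set of positive $(x,k)$ at which $M_{vu}\ne0$ for every edge $u\to v$. Fix such a point. For all large δ, the vector $\beta=\delta\circ x-h$ is positive and makes $x$ an equilibrium.

We will use the fact that a shortest path to $o$ is determined by its set of nodes, since these have distinct distances to $o$.

**Steady-state design.** Differentiate the equilibrium equations and substitute $\beta=\delta\circ x-h$. This gives $-A(Zx-b\circ x)=R$, so

$$Zx_o=b_ox_o-e_o^TA^{-1}R.$$

Row $o$ of $A^{-1}$ is supported on $\mathrm{An}(\{o\})$, which proves sufficiency.

For necessity, expand the right side in the variables $1/\delta_v$. The constant term gives $b_o=0$. Each walk from a node $v$ to $o$ contributes $R_v$, times the product of the entries of $M$ along the walk, times the product of $1/\delta_w$ over its nodes.

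Suppose that $R_v\ne0$ for some ancestor, and let $j$ be the least distance from such an ancestor to $o$. The terms of degree $j+1$ come from shortest paths. They are distinct monomials with nonzero coefficients, so they cannot cancel. Hence $R_v=0$ for all ancestors, at a dense set of points and therefore identically.

**Snapshot design.** The ancestors of $o$ form a closed subsystem, so we may assume that they are all of $V$. Let $E=\beta+h-\delta\circ x$ be the vector field, and put $r=(a_{x_v^0})_v$. The variational equation shows that $y=Zx-r\circ x$ satisfies $y(0)=0$ and $dy/dt=Ay+K$, where

$$K=(a_\beta-r)\circ E+(b-r)\circ\delta\circ x+\big[Zh+M(r\circ x)-a_\beta\circ h\big]. \tag{7}$$

A rescaling at all nodes makes $K=0$, so $Zx_o=b_ox_o$. This proves sufficiency.

For necessity, start at the equilibrium fixed above. Take $\delta=\rho\gamma$, where the $\gamma_v$ are distinct and positive, and let $\rho\to\infty$. Then $A$ has simple eigenvalues $\lambda_v=-\rho\gamma_v+O(1)$. These and the spectral projections $\Pi_v$ are meromorphic in ρ at infinity. The functions $1$ and $e^{\lambda_vT}$ have different exponential rates, so they are linearly independent over such meromorphic functions.

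Let $q^v$ be the eigenvector for $\lambda_v$ with $q^v_v=1$. For $w\neq v$,

$$(\rho\gamma_w+\lambda_v-M_{ww})\,q^v_w=\sum_{u\ne w}M_{wu}q^v_u.$$

Let $j$ be the distance from $v$ to $o$. Iterating this equation gives

$$\lim_{\rho\to\infty}\rho^jq^v_o=\sum_{\text{shortest paths from }v\text{ to }o}\ \ \prod_{u\to w\text{ on the path}}\frac{M_{wu}}{\gamma_w-\gamma_v}.$$

The paths have distinct node sets, so for generic γ this is nonzero for every $v$. For large ρ, therefore, $e_o^T\Pi_vz=0$ implies $\Pi_vz=0$ for any vector $z$.

At the equilibrium, $A$ and $K$ are constant in time. The identity $Zx_o(T)=0$ reads

$$r_ox_o+\sum_v\frac{e^{\lambda_vT}-1}{\lambda_v}\,e_o^T\Pi_vK=0.$$

Linear independence gives $\Pi_vK=0$ for every $v$. Hence $K=0$ and $r_o=0$. Since $E=0$ here, the coefficient of ρ in (7) gives $r=b$. The remaining term gives $R=0$, which then holds identically by density.

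It remains to show that $a_\delta=0$. Equation (7) now reads $K=\Omega E$ at every state, where $\Omega=\operatorname{diag}(a_\delta)$. Differentiate the identity $y_o(T)=0$ with respect to $x^0$ at the equilibrium. This gives

$$\int_0^Te_o^Te^{A(T-t)}\,\Omega A\,e^{At}\,dt=0.$$

Apply this row vector to $q^v$ and divide by $\lambda_v$:

$$Te^{\lambda_vT}\,e_o^T\Pi_v\Omega q^v+\sum_{w\ne v}\frac{e^{\lambda_vT}-e^{\lambda_wT}}{\lambda_v-\lambda_w}\,e_o^T\Pi_w\Omega q^v=0.$$

Linear independence gives $\Pi_w\Omega q^v=0$, first for $w\neq v$ and then for $w=v$. Thus $\Omega=0$. ∎

### Proof of Theorem 3

By Lemma 7 and (A2), Theorem 1 applies.

Suppose that $O$ meets every terminal component. Then $\mathrm{An}(O)=V$. By Theorem 1 and Lemma 8, at almost every $p$ the pair $(a,c)$ of an invisible direction is a rescaling at every node. Lemma 8 also gives $L\subseteq L_0$, so condition 2 implies $\lambda^TB\lambda=0$ on $L_0^\perp$. Hence $O$ is identifying.

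Suppose instead that $O$ misses a terminal component. That component is disjoint from $\mathrm{An}(O)$. Since $G$ has no isolated node, it contains a node $v$ with a parent, so $h_v\not\equiv0$ for almost every θ.

Take $a_{\beta_v}=a_{\delta_v}=1$, with all other entries of $(a,B,c)$ zero. Then $b=0$, and the direction is a rescaling at every node other than $v$. It is invisible by Lemma 8 and Theorem 1. But $R_v=-h_v\not\equiv0$, so it is not a change of units.

The statement about remedies follows because the terminal components are disjoint. ∎

## Abbreviations

SEM: Structural equation model; SIOOR: Structural identifiability-based optimal observation remedy
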